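# Joint coding over parallel CQ-MACs for computing a sum with private messages: a tight factor of 2 − 1/K

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two senders use a classical-quantum multiple access channel (CQ-MAC) to deliver one private message each, together with the sum of two further messages over a prime field. This is the channel coding task in the unified scheme of Sohail, Atif, Pradhan and Padakandla. We show that its capacity region is not additive. With the private rates held fixed, coding jointly over $K$ parallel CQ-MACs raises the rate of the sum by a factor of at most $2-1/K$ over the best separate coding. This constant is optimal for every $K$ and every prime. The extremal channels are classical, and their private rates are much larger than the rate of the sum.

The construction gives approximate superactivation of every order. For any $\nu<K$, decoding the sum gains at most 10 bits per channel over decoding all messages when $\nu$ of the channels are used, while the gain with $\nu+1$ of them can be arbitrarily large. Consequently, no extension of the unified inner bound to a fixed number of letters guarantees more than half of the optimal rate of the sum at given private rates. Decoding all messages already achieves that half.

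## I. Introduction

This paper asks how much a computation code can gain by spanning several multiple access channels. A CQ-MAC maps classical inputs $(x_1,x_2)$ to a quantum state $\rho_{x_1x_2}$. Sender $j$ holds a vector $A_j$ over a prime field and a private message $B_j$, and the receiver wants $(A_1\oplus A_2,B_1,B_2)$. We denote the three rates by $(R,R_1,R_2)$. Following [1], we call this task *4-to-3 decoding*.

The simplest strategy decodes all four messages. Its performance is given by Winter's capacity region [2], which is additive over parallel channels. Nazer and Gastpar [4], building on Körner and Marton [3], showed that linear codes can do better by decoding only the sum. Padakandla and Pradhan [6] combined the two strategies on classical channels, to carry the three messages needed by the Ahlswede–Han source code [5]. Sum decoding was extended to CQ-MACs in [7]. Sohail, Atif, Pradhan and Padakandla [1] then gave the combined single-letter inner bound for CQ-MACs.

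These works leave open whether the gain from sum decoding can be assessed one channel at a time. The question needs all three rates. If one channel hears only sender 1 and another hears only sender 2, then neither can deliver a sum, but the pair can. The three-rate region accounts for this trivial effect, because two private streams can be rerouted to form a sum stream. We therefore compare joint coding with a strong form of separate coding: each channel uses an optimal 4-to-3 code of any block-length, and the resulting streams are pooled and rerouted.

Our main result is that, at fixed private rates, the worst-case ratio between joint and separate coding over $K$ channels is exactly $2-1/K$ (Theorem 1 and Corollary 1). Tightness requires a converse for all codes on the individual channels. We construct $K$ classical channels and determine the computation gain of every subcollection to within a constant number of bits per channel (Theorem 2). Up to that constant, the gain appears only when more than a prescribed number of different channels are combined. It follows that the region of [1] can be improved by a factor approaching two in $R$, and by no more, even after it is extended to any fixed number of letters (Theorem 3).

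The tight ratios are attained at large private rates. For $R_1=R_2=0$ we obtain an unbounded additive gap between joint and separate coding, but we do not determine the best ratio.

The closest earlier converses that we know concern different questions. Karamchandani, Niesen and Diggavi [9] rule out a computation gain for most target functions over deterministic channels, which gives no bound for a fixed target such as the sum. Zhu, Lim and Gastpar [8] show that codes with a computation gain cannot also serve for multiple access over a matched channel. Non-additivity is known for interference channels [10] and for multiple access channels with quantum inputs [11], [12]. The latter examples use entangled inputs, which a CQ-MAC does not have, and [12] also uses two-source extractors. Theorems 2 and 3 are analogues of phenomena found for the quantum capacity in [13] and [14]. We are not aware of an earlier non-additivity result for the 4-to-3 region with rerouting allowed.

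Our converse borrows four standard tools: two-source extractors [15], conditioning on short transcripts as in alternating extraction [16], collision counting in the spirit of aligned image sets [17], and conditionally independent copies [18].

## II. Preliminaries and Notation

**Notation:** Logarithms are to base 2, $[n]=\{1,\dots,n\}$ and $(x)^+=\max\{x,0\}$. For $j\in[2]$, put $\bar j=3-j$. Convex closure is written $\mathrm{c.c.}$, and sums of sets are Minkowski sums. A prime $q$ is fixed throughout. All alphabets are finite and all Hilbert spaces are finite-dimensional. A classical MAC is a CQ-MAC with diagonal output states.

**Definition 1.** In a 4-to-3 code of block-length $n$ for a CQ-MAC $\mathcal N$, sender $j$ maps $M_j=(A_j,B_j)$ to a word in $\mathcal X_j^n$. Here $A_j\in\mathbb F_q^t$, $B_j\in\mathcal B_j$, and the four messages are independent and uniform. The receiver measures the output to estimate $(V,B)$, where
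$$V=A_1\oplus A_2,\qquad B=(B_1,B_2).$$
A nonnegative triple $(R,R_1,R_2)$ is *achievable* if there are codes with vanishing error probability, $\liminf \frac tn\log q\ge R$ and $\liminf\frac1n\log|\mathcal B_j|\ge R_j$. The set $\mathscr C(\mathcal N)$ of achievable triples is compact and convex.

We write $M=(M_1,M_2)$. The definition in [1] allows any joint distribution of the messages. This gives the same region: shift each message by a uniform offset, and then fix the best offsets.

**Definition 2.** Write $(R,R_1,R_2)\preceq(R',R_1',R_2')$ if
$$R+R_j\le R'+R_j'\quad(j\in[2]),\qquad R+R_1+R_2\le R'+R_1'+R_2'.$$
For a set $\mathscr A$, let $\mathscr A^\downarrow$ consist of the nonnegative triples that are $\preceq$ some member of $\mathscr A$. The *separate coding region* of $\mathcal N_1,\dots,\mathcal N_K$ is
$$\mathscr C_{\rm sep}=\big(\mathscr C(\mathcal N_1)+\dots+\mathscr C(\mathcal N_K)\big)^\downarrow .$$

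The order $\preceq$ describes rerouting. If $R\ge R'$, each sender has enough spare private rate to send the excess part of $A_j$. If $R<R'$, then $(R_1-R_1')^++(R_2-R_2')^+\le R'-R$, so spare coordinates of the sum can carry the excess private data, with the other sender entering zeros. Hence $\mathscr C(\mathcal N)^\downarrow=\mathscr C(\mathcal N)$ and $\mathscr C_{\rm sep}\subseteq\mathscr C(\bigotimes_k\mathcal N_k)$. The total message rate $2R+R_1+R_2$ is monotone under $\preceq$.

**Definition 3.** Let $C_{\rm sum}(\mathcal N)=\max_{p_{X_1}p_{X_2}}I(X_1X_2;Z)$, where $Z$ is the output. The *computation gain* of $\mathcal N$ is
$$G(\mathcal N)=\max_{\mathscr C(\mathcal N)}\,(2R+R_1+R_2)-C_{\rm sum}(\mathcal N).$$

By [2], $C_{\rm sum}$ is the largest total message rate when all messages are decoded. Exceeding it is the criterion used in [8] for a good computation code.

We next recall the inner bound of [1], which is stated there with $t=1$.

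**Definition 4.** Let $V_1,V_2,U_1,U_2$ be independent, with $V_j\in\mathbb F_q^t$, and let sender $j$ draw $X_j$ from some $p_{X_j|U_jV_j}$. Put $V=V_1\oplus V_2$ and $I_{\max}=\max_jI(V_j;V)$. Associate the rates $R,R_1,R_2$ with $V,U_1,U_2$. For every nonempty subtuple $Y$ of $(V,U_1,U_2)$, with complement $Y^c$, require the rates associated with $Y$ to add up to at most
$$I(Y;Z|Y^c)-I_{\max}\,\mathbf 1\{V\text{ belongs to }Y\}.$$
The convex closure of all such triples is $\mathscr R_c(\mathcal N)$. Its extension to $\nu$ letters, with rerouting, is
$$\mathscr R^{(\nu)}(\mathcal N)=\Big(\mathrm{c.c.}\bigcup_{n\le\nu}\tfrac1n\,\mathscr R_c(\mathcal N^{\otimes n})\Big)^{\downarrow}.$$

## III. Main Results

### A. Joint and separate coding over parallel channels

We begin with a bound that holds for all channels.

**Theorem 1.** *For any CQ-MACs $\mathcal N_1,\dots,\mathcal N_K$,*
$$(R,R_1,R_2)\in\mathscr C\Big(\bigotimes_{k}\mathcal N_k\Big)\quad\Longrightarrow\quad\Big(\frac{R}{2-1/K},\,R_1,\,R_2\Big)\in\mathscr C_{\rm sep}.$$

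*Proof.* See Section IV. ∎

The next theorem supplies the extremal channels.

**Theorem 2.** *Let $1\le\nu<K$ be integers, let $2^\ell>1$ be a power of $q$, and put $d=(32\lceil2K\nu\ell\rceil)^{K+1}$. There are classical MACs $\mathcal N_1,\dots,\mathcal N_K$ with the following property. For any $\mathcal S\subseteq[K]$ of size $m\ge1$, write*
$$\mathcal N_{\mathcal S}=\bigotimes_{k\in\mathcal S}\mathcal N_k,\qquad R_m^*=\big(m+(m-\nu)^+\big)\ell .$$
*Then:*

*(a) every triple in $\mathscr C(\mathcal N_{\mathcal S})$ satisfies $2R+R_1+R_2\le 2R_m^*+2md+9m$;*

*(b) $(R_m^*-m,\ md,\ md)\in\mathscr C(\mathcal N_{\mathcal S})$;*

*(c) $m(2d+2\ell-1)\le C_{\rm sum}(\mathcal N_{\mathcal S})\le m(2d+2\ell)$.*

*In particular,*
$$2(m-\nu)^+\ell-2m\ \le\ G(\mathcal N_{\mathcal S})\ \le\ 2(m-\nu)^+\ell+10m .$$

*Proof.* See Section V. ∎

Any $\nu$ of these channels thus have gain at most $10\nu$, whatever the block-length, while any $\nu+1$ have gain at least $2\ell-2(\nu+1)$.

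**Corollary 1.** *For every $K\ge2$ and every prime $q$, the constant $2-1/K$ in Theorem 1 cannot be decreased. At $R_1=R_2=0$, joint coding can exceed separate coding by an arbitrarily large number of bits.*

*Proof.* Take $\nu=1$. By (b), joint coding achieves $((2K-1)\ell-K,\,Kd,\,Kd)$. By (a) with $m=1$, every triple in $\mathscr C_{\rm sep}$ satisfies $2R+R_1+R_2\le K(2\ell+2d+9)$. At $R_1=R_2=Kd$ this gives $R\le K(\ell+4.5)$, and the ratio tends to $2-1/K$ as $\ell\to\infty$.

At $R_1=R_2=0$, rerouting the jointly achievable triple gives $R=Kd+(2K-1)\ell-K$. Separate coding gives at most $K(d+\ell+4.5)$. The difference is at least $(K-1)\ell-5.5K$. ∎

### B. The unified inner bound on a single channel

**Theorem 3.** *(a) For every CQ-MAC $\mathcal N$, if $(R,R_1,R_2)\in\mathscr C(\mathcal N)$ then $(R/2,R_1,R_2)\in\mathscr R^{(1)}(\mathcal N)$.*

*(b) For every $\nu\ge1$ and $\epsilon>0$, there are a classical MAC $\mathcal N$ and a triple $(R,R_1,R_2)\in\mathscr C(\mathcal N)$ such that $((\tfrac12+\epsilon)R,R_1,R_2)\notin\mathscr R^{(\nu)}(\mathcal N)$.*

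*Proof.* See Section VI. ∎

Part (a) is elementary, and is included to show that (b) is sharp.

### C. Examples

**Example 1.** Take $q=2$, $\nu=1$ and $\ell=100$, with both private rates equal to $Kd$. For $K=2$, separate coding delivers at most 209 bits of the sum per use, and joint coding delivers at least 298. For $K=10$, the two figures are 1045 and 1890.

**Example 2.** The loss carries over to computing functions of sources. Use the channel of Section VI with $q=2$, $\nu=1$, $K=16$ and $\ell=1000$. Let the sources $S_j=(A_j,B_j)$ be independent and uniform on $\mathbb F_2^t\times\{0,1\}^d$, and let $f(S_1,S_2)=(A_1\oplus A_2,B_1,B_2)$. By (12) below, $f$ is reconstructible whenever $t\le1936$.

The sufficient condition of [1, Theorem 2] requires $\mathscr R_c$ to meet the Ahlswede–Han region. That region is generated by triples satisfying
$$R_1+R_2\ge I(S_1S_2;W_1W_2|Q),\qquad R\ge H\big(e_1(S_1)\oplus e_2(S_2)\,\big|\,W_1W_2Q\big).$$
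Here $Q$ is a time-sharing variable, $W_j$ is generated from $(S_j,Q)$, and $e_1,e_2$ embed $f$ in a prime field. Each $e_j$ must be injective, and $S_1,S_2$ are independent given $(W_1,W_2,Q)$. Hence $R\ge H(S_j|W_jQ)$ for both $j$, and $2R+R_1+R_2\ge2t+2d$. By (13) below, the condition fails for every choice of prime once $t\ge1013$.

## IV. Proof of Theorem 1

We turn a joint code into separate codes in two ways. The choice between them depends on how much the receiver learns beyond what it wants. Both use the following consequence of standard random coding.

**Proposition 1.** *Let the messages be as in Definition 1, with $t=0$ allowed. For each $k\in[K]$, let sender $j$ map $M_j$ to a word of length $n$ for $\mathcal N_k$, and let $Z_k$ be the resulting output. A nonnegative triple belongs to $\mathscr C_{\rm sep}$ if*
$$
\begin{aligned}
n(R+R_j)&\le\textstyle\sum_kI(VB_j;Z_k|B_{\bar j}),\qquad j\in[2],\\
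n(R+R_1+R_2)&\le\textstyle\sum_kI(VB;Z_k),\\
n(2R+R_1+R_2)&\le\textstyle\sum_k\big[I(V;Z_k|B)+I(VB;Z_k)\big].
\end{aligned}
$$

*Proof.* See Appendix A. ∎

It is enough to verify these inequalities up to $o(n)$ along a sequence of block-lengths. For any $\delta\in(0,1)$, the triple scaled by $1-\delta$ then satisfies them for large $n$, and $\mathscr C_{\rm sep}$ is closed.

**Leakage:** Take a sequence of reliable codes for $\bigotimes_k\mathcal N_k$, with output $Z=Z_1\cdots Z_K$. By Fano's inequality and the Holevo bound, their rates are bounded and $H(VB|Z)=o(n)$. Define
$$\Lambda=I(M;Z|VB),\qquad\Lambda_k=I(M;Z_k|VB).$$
Then $\Lambda_k\le\Lambda\le H(M|VB)=t\log q$. Passing to a subsequence, and increasing the triple if necessary, we may assume that the code rates converge to $(R,R_1,R_2)$ and that $\Lambda/n\to\lambda\in[0,R]$. Given $M$, the outputs are in a product state, so
$$H(Z|M)=\sum_kH(Z_k|M).\tag{1}$$

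**Decoding all messages:** Subadditivity of entropy and (1) give
$$
\begin{aligned}
\sum_kI(M_j;Z_k|M_{\bar j})&\ge I(M_j;Z|M_{\bar j})\ge n(R+R_j)-o(n),\\
\sum_kI(M;Z_k)&\ge I(VB;Z)+\Lambda\ge n(R+R_1+R_2+\lambda)-o(n).
\end{aligned}
$$
The first line uses the fact that $(V,B,M_{\bar j})$ determines $M_j$. Apply Proposition 1 with a trivial sum and with $M_j$ in the role of $B_j$. Since $\lambda\le R$, we obtain
$$\Big(\frac{R+\lambda}2,R_1,R_2\Big)\in\mathscr C_{\rm sep}.\tag{2}$$

**Decoding the sum on each channel:** For a nonempty subtuple $Y$ of $(V,B_1,B_2)$,
$$
\begin{aligned}
\sum_kI(Y;Z_k|Y^c)&=\sum_k\big[H(Z_k|Y^c)-H(Z_k|M)-\Lambda_k\big]\\
&\overset{(a)}\ge H(Z|Y^c)-H(Z|M)-K\Lambda\\
&=I(Y;Z|Y^c)-(K-1)\Lambda\\
&\overset{(b)}\ge H(Y)-n(K-1)\lambda-o(n).
\end{aligned}
$$
Here (a) uses subadditivity, (1) and $\Lambda_k\le\Lambda$, and (b) uses Fano's inequality and the independence of $V,B_1,B_2$. Proposition 1 therefore gives
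$$\big(R-(K-1)\lambda,\,R_1,\,R_2\big)\in\mathscr C_{\rm sep}\tag{3}$$
whenever the first coordinate is nonnegative.

If $\lambda\ge R/(2K-1)$, use (2). Otherwise use (3). In both cases the first coordinate is at least $KR/(2K-1)$, which proves Theorem 1. ∎

## V. Proof of Theorem 2

Section IV suggests that every channel should leak the same information. Joint coding then pays for the leakage once. The difficulty is to stop the senders from making the same saving across repeated uses of one channel. We make the leakage depend on a key computed from both inputs. Different channels can share a key at no cost. Within one channel, making the keys predictable to either sender costs at least as much rate as it saves.

**Extractors:** Let $\mathbb F$ be the field with $2^\ell$ elements, and let $\Sigma=\mathbb F^{\nu\times2K}$ be the set of keys. Put
$$\mu=\log|\Sigma|=2K\nu\ell,\qquad\gamma=32\lceil\mu\rceil,\qquad a_k=\gamma^{K+2-k},\qquad b_k=\gamma^{k+1}.$$
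As $k$ runs through $[K]$, $a_k$ decreases from $d=\gamma^{K+1}$ to $\gamma^2$, and $b_k$ increases from $\gamma^2$ to $d$.

**Proposition 2.** *For each $k\in[K]$ there is a map $f_k:\{0,1\}^{a_k}\times\{0,1\}^{b_k}\to\Sigma$ such that, for all independent $U$ and $W$, the variable $F=f_k(U,W)$ satisfies*
$$\min\{H(F|U),H(F|W)\}\ge\mu-1-\frac{8\mu}{a_k}\big(a_k-H(U)+1\big)-\frac{8\mu}{b_k}\big(b_k-H(W)+1\big).$$

*Proof.* See Appendix B. ∎

**The channels:** All $K$ channels have the same inputs,
$$x_1=(u_1,\dots,u_K,s_1),\qquad x_2=(w_1,\dots,w_K,s_2),$$
where $u_k,w_k\in\{0,1\}^d$ and $s_1,s_2\in\mathbb F^{2K}$. Let $\bar u_k$ be the first $a_k$ bits of $u_k$, and let $\bar w_k$ be the first $b_k$ bits of $w_k$. Define
$$\kappa=\sum_{k=1}^Kf_k(\bar u_k,\bar w_k),\qquad\omega=\big(u_1,\dots,u_K,\ w_1,\dots,w_K,\ s_1+s_2,\ \kappa s_1\big).$$
On each use, channel $\mathcal N_k$ draws a fresh, uniformly random function $h$ from the alphabet of $\omega$ to $\mathbb F^2$. It outputs
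$$\big(u_k,\ w_k,\ h,\ h(\omega)\big).$$

**Achievability:** We use one observation. Suppose that a variable with at most $2^{2m\ell}$ values is passed through $m$ independent random functions into $\mathbb F^2$. The expected number of values consistent with the results is at most 2. By Jensen's inequality, the variable has entropy at most one bit given the functions and the results.

First consider $\mathcal N_k$ alone. Let $u_k,w_k$ be uniform, and set the other strings to zero. Let $s_1$ and $s_2$ be uniform on the first and second coordinate axes, respectively. Put $B_1=(u_k,s_1)$ and $B_2=(w_k,s_2)$. Given $(u_k,w_k)$, the variable $\omega$ takes $2^{2\ell}$ values and determines $B$. Hence $H(B|Z)\le1$, so
$$I(B_j;Z|B_{\bar j})\ge d+\ell-1,\qquad I(B;Z)\ge2d+2\ell-1.$$
Proposition 1, with one channel and a trivial sum, gives $(\ell-1,d,d)\in\mathscr C(\mathcal N_k)$. Using the channels independently proves (b) for $m\le\nu$ and the lower bound in (c). The upper bound in (c) holds because $h$ is independent of the inputs and the rest of each output has $2d+2\ell$ bits.

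Now let $m>\nu$. Let $B_1=(u_k)_{k\in\mathcal S}$ and $B_2=(w_k)_{k\in\mathcal S}$ be uniform, and set the other strings to zero. Let $s_j=A_j$ be uniform on the span of the first $2m-\nu$ coordinate axes, regarded as a vector space over $\mathbb F_q$. Feed the *same* pair of inputs to all $m$ channels. The outputs reveal $B$. Given $B$, the variable $\omega$ has at most $2^{(2m-\nu)\ell+\nu\ell}=2^{2m\ell}$ values and determines $V$. Therefore
$$I(V;Z|B)\ge(2m-\nu)\ell-1=R_m^*-1.$$
Proposition 1, applied to the single channel $\mathcal N_{\mathcal S}$, completes the proof of (b).

**Unpredictability of the keys:** Channel $\mathcal N_k$ does not output $u_{k'}$ or $w_{k'}$ for $k'\ne k$. The senders might try to use these strings to cancel the $k$th term of $\kappa$. The opposite orderings of $(a_k)$ and $(b_k)$ prevent this.

**Proposition 3.** *Let $M_1,M_2$ be independent, and let sender $j$ form $n$ inputs as a function of $M_j$. Suppose that for some $k$ and some $D_1,D_2\ge0$,*
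$$H(u_k^n)\ge nd-D_1,\qquad H(w_k^n)\ge nd-D_2.$$
*Then, for both $j\in[2]$,*
$$H(\kappa^n|M_j)\ge n(\mu-2)-\tfrac12(D_1+D_2).$$

*Proof.* See Appendix C. ∎

**Converse:** We prove an inequality general enough to serve in Section VI as well.

**Proposition 4.** *Consider $N$ channel uses, of which the $i$th is a use of $\mathcal N_{k(i)}$, and suppose that $k(i)$ takes at most $m$ distinct values. Let $M_1,M_2$ be any independent finite-valued random variables. Let $B_j$ and the input word $X_j^N$ be functions of $M_j$, and let $V$ be any function of $M$. With $Z$ the whole output, define*
$$\Phi=I(V;Z|B)+I(VB;Z)-I(M_1;V|B)-I(M_2;V|B).$$
*Then*
$$\Phi\le N\big[\,2d+2\ell+2\ell(1-\nu/m)^++9\,\big].$$

*Proof.* Let $\mathbf h=(h_1,\dots,h_N)$, which is uniform and independent of $M$. The output $Z$ contains $\mathbf h$ and is a function of $(M,\mathbf h)$. Let $P_1=(u_{k(i),i})_{i\le N}$ and $P_2=(w_{k(i),i})_{i\le N}$ be the strings that appear directly in $Z$, and put $D_j=Nd-H(P_j)$. Then
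$$I(M;Z)=H(Z|\mathbf h)\le N(2d+2\ell)-D_1-D_2.\tag{4}$$
With $\Lambda=I(M;Z|VB)$, the chain rule gives
$$\Phi=I(M;Z)+I(M;Z|B)-\sum_{j=1}^2\big[\Lambda+I(M_j;V|B)\big].\tag{5}$$

*Step 1: a second explanation of the output.* Let $M'=(M_1',M_2')$ be a conditionally independent copy of $M$ given $(V,B,Z)$. Primes denote quantities computed from $M'$. Almost surely, $(M',\mathbf h)$ produces the same $V$, $B$ and $Z$ as $(M,\mathbf h)$. Partition $[N]$ into the random sets
$$
\begin{aligned}
T&=\{i:X_{1i}=X_{1i}',\ X_{2i}=X_{2i}'\},\\
J&=\{i\notin T:\omega_i=\omega_i'\},\\
L&=\{i:\omega_i\ne\omega_i'\}.
\end{aligned}
$$
Put $C_j=(P_j,(X_{ji})_{i\in T})$. Given $(\mathbf h,T,C_1,C_2)$, only the values $h_i(\omega_i)$ with $i\notin T$ remain unknown in $Z$. Since $H(T)\le N$,
$$I(M;Z|B)=H(Z|\mathbf h,B)\le N+\sum_{j=1}^2H(C_j|B_j,T)+2\ell\,\mathbb E\big(|J|+|L|\big).\tag{6}$$

*Step 2: splitting the leakage.* For each $j$,
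$$
\begin{aligned}
\Lambda&\overset{(a)}=I(M';M,\mathbf h|VB)\\
&\ge I(M_j';M|VB)+I(M';\mathbf h|M)\\
&\overset{(b)}=I(M_j';M|B_j)-I(M_j;V|B)+I(M';\mathbf h|M).
\end{aligned}
$$
For (a), note that $\Lambda=I(M';Z|VB)$, that $(M,\mathbf h)$ determines $Z$, and that $M'$ is independent of $(M,\mathbf h)$ given $(V,B,Z)$. For (b), note that $(V,B)$ is a function of $M$ and that
$$I(M_j';VB|B_j)=I(M_j;VB|B_j)=I(M_j;V|B),$$
because $B_{\bar j}$ is independent of $M_j$. One more use of the chain rule gives
$$\Lambda+I(M_j;V|B)\ge I(M_j';M_j|B_j)+I(M_j';M_{\bar j}|M_j)+I(M';\mathbf h|M).\tag{7}$$
We bound the three terms using $T$, $J$ and $L$, respectively.

*Step 3: the set $T$.* Given $T$, the variable $C_j$ is both a function of $M_j$ and a function of $M_j'$. Conditioning on $T$ changes a mutual information by at most $H(T)$. Hence
$$I(M_j';M_j|B_j)\ge H(C_j|B_j,T)-N.\tag{8}$$

*Step 4: the set $J$.* For $i\in J$, the two explanations have the same strings $u$ and $w$ at position $i$, so $\kappa_i=\kappa_i'$. The remaining components of $\omega_i=\omega_i'$ give
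$$\Delta_i:=s_{1i}-s_{1i}'=s_{2i}'-s_{2i},\qquad\kappa_i\Delta_i=0.$$
We have $\Delta_i\ne0$ because $i\notin T$. For either $j$, the pair $(M_j,M_j')$ determines $\Delta_i$, and so confines $\kappa_i$ to $2^{\mu-\nu\ell}$ values.

Choose $k$ such that the set $\mathcal I=\{i:k(i)=k\}$ satisfies $\mathbb E|J\cap\mathcal I|\ge\mathbb E|J|/m$. Describing $J\cap\mathcal I$ takes at most $|\mathcal I|$ bits, so
$$H(\kappa_{\mathcal I}|M_j,M_j')\le|\mathcal I|(\mu+1)-\nu\ell\,\mathbb E|J\cap\mathcal I|.$$
The strings $u_k$ and $w_k$ at the positions in $\mathcal I$ are substrings of $P_1$ and $P_2$. Their entropies are therefore at least $|\mathcal I|d-D_1$ and $|\mathcal I|d-D_2$, and Proposition 3 applies to these positions. Since $\kappa_{\mathcal I}$ is a function of $M$,
$$I(M_j';M_{\bar j}|M_j)\ge I(M_j';\kappa_{\mathcal I}|M_j)\ge\frac{\nu\ell}m\,\mathbb E|J|-3N-\frac{D_1+D_2}2.\tag{9}$$

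*Step 5: the set $L$.* For $i\in L$, we have $h_i(\omega_i)=h_i(\omega_i')$ with $\omega_i\ne\omega_i'$. Given $(M,M')$, this confines $\mathbf h$ to a fraction $2^{-2\ell|L|}$ of its range. As $\mathbf h$ is uniform given $M$,
$$I(M';\mathbf h|M)\ge2\ell\,\mathbb E|L|.\tag{10}$$

Substitute (4) and (6)–(10) into (5). The terms $D_j$ and $H(C_j|B_j,T)$ cancel, leaving
$$\Phi\le N(2d+2\ell+9)+2\ell\Big(1-\frac\nu m\Big)\mathbb E|J|-2\ell\,\mathbb E|L|.\tag{11}$$
Since $0\le|J|\le N$, the proposition follows. ∎

To prove (a), apply Proposition 4 to a reliable code of block-length $n$ for $\mathcal N_{\mathcal S}$, so that $N=mn$. The sum $V$ is independent of $(M_j,B)$, and the last two terms of $\Phi$ vanish. Fano's inequality gives $\Phi\ge n(2R+R_1+R_2)-o(n)$. Dividing by $n$ yields (a). The bounds on $G$ follow from (a)–(c), and Theorem 2 is proved. ∎

## VI. Proof of Theorem 3

For (a), observe that
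$$(R/2,R_1,R_2)\preceq(0,\,R_1+R/2,\,R_2+R/2)\preceq(R,R_1,R_2).$$
The middle triple is therefore achievable, so its last two coordinates lie in the ordinary capacity region of $\mathcal N$. By [2], that region is obtained from Definition 4 by taking $V_1,V_2$ constant and $U_j=X_j$. This proves (a).

For (b), take the channels of Theorem 2 with the given $\nu$. Define a single channel $\mathcal N$ in which sender 1 also chooses an index $k\in[K]$, and the receiver gets $k$ together with the output of $\mathcal N_k$. Cycling through the indices and using Theorem 2(b) gives
$$\big((2-\nu/K)\ell-1,\ d,\ d\big)\in\mathscr C(\mathcal N).\tag{12}$$

Now let $n\le\nu$, and take any choice of variables in Definition 4 for $\mathcal N^{\otimes n}$. Put $M_j=(U_j,V_j,X_j)$ and $B_j=U_j$, so that $I(M_j;V|B)=I(V_j;V)\le I_{\max}$. Adding the constraints for $Y=V$ and $Y=(V,U_1,U_2)$ shows that the rates per use of $\mathcal N$ satisfy
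$$n(2R+R_1+R_2)\le\Phi .$$

Let $\Xi\in[K]^n$ be the sequence of chosen indices. It is a function of $M_1$, so $M_1$ and $M_2$ remain independent given $\Xi$. Each value of $\Xi$ involves at most $\nu$ different channels. Proposition 4 thus bounds the conditional version of $\Phi$ by $n(2d+2\ell+9)$. Conditioning on $\Xi$ changes each of the four terms of $\Phi$ by at most $n\log K$. Hence
$$2R+R_1+R_2\le2d+2\ell+9+4\log K.\tag{13}$$
This inequality is preserved by convex closure and by $\preceq$, so it holds throughout $\mathscr R^{(\nu)}(\mathcal N)$.

At $R_1=R_2=d$, (13) gives $R\le\ell+4.5+2\log K$. As $\ell\to\infty$, the ratio of this bound to the first coordinate of (12) tends to $1/(2-\nu/K)$. Taking first $K$ and then $\ell$ large proves (b). ∎

**Remark.** The proof of (13) does not depend on the finite abelian group in which $V_1,V_2$ take values, so changing the prime does not help. It also covers the classical region of [6], where $V_j$ may depend on $U_j$. That region contains the same two constraints, with $I_{\max}$ replaced by $\max_jI(V_j;V|U_1U_2)$, and there $I(M_j;V|B)=I(V_j;V|U_1U_2)$.

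## Appendix: Proofs of Propositions

### A. Proof of Proposition 1

We first show that, for each $k$,
$$\tfrac1n\big(I(V;Z_k|B),\ I(B_1;Z_k|B_2),\ I(B_2;Z_k)\big)\in\mathscr C(\mathcal N_k).\tag{14}$$

Treat the given encoders followed by $n$ uses of $\mathcal N_k$ as one channel, and use it $N$ times. Sender $j$ maps its summand $m_j$ to the word $A_j^N=m_j\Gamma\oplus c_j$. The common matrix $\Gamma$ and the two offsets $c_j\in\mathbb F_q^{tN}$ are independent and uniform. The private messages use independent random codebooks with uniform letters in $\mathcal B_j$. The decoder depends only on $\Gamma$, $c_1\oplus c_2$ and the private codebooks.

For fixed messages, $A_1^N$ is uniform and independent of everything on which the decoder depends. After averaging over it, the decoder sees the memoryless channel that maps $(v,b_1,b_2)$ to the state of $Z_k$ given $(V,B_1,B_2)=(v,b_1,b_2)$. The first input word of this channel is $(m_1\oplus m_2)\Gamma\oplus c_1\oplus c_2$. The three codebooks are mutually independent, and each has pairwise independent uniform words.

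We use the random coding form of the Holevo–Schumacher–Westmoreland theorem. It says that pairwise independent codewords with i.i.d. letters have vanishing expected error at every rate below the Holevo information [19].

Decode the second private message, then the first, and then the sum. At each stage, treat the earlier codewords as classical side information and average over the later ones. At rates below those in (14), each of the three measurements has vanishing expected error on the undisturbed output with correct side information. By the gentle measurement lemma, they can be applied in succession with vanishing total error, as in [2]. Fixing a good realization of the codebooks proves (14).

Interchanging the senders gives a second achievable triple. Define
$$g_0=\sum_kI(V;Z_k|B),\qquad g_j=\sum_kI(VB_j;Z_k|B_{\bar j}),\qquad g=\sum_kI(VB;Z_k).$$
Sum each of the two triples over $k$. In the coordinates $n(R+R_1,\,R+R_2,\,R+R_1+R_2)$, the results are
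$$(g_1,\ g_0+g-g_1,\ g)\quad\text{and}\quad(g_0+g-g_2,\ g_2,\ g).$$
Independence of $B_1,B_2$ gives $I(B_1;Z_k)\le I(B_1;Z_k|B_2)$, and hence $g_0+g-g_2\le g_1$. By convexity, $\sum_k\mathscr C(\mathcal N_k)$ contains the point with coordinates $(\tau,\,g_0+g-\tau,\,g)$ for every $\tau\in[g_0+g-g_2,\,g_1]$.

For a triple satisfying the hypotheses, choose $\tau=\max\{n(R+R_1),\,g_0+g-g_2\}$. This value lies in the interval, and $g_0+g-\tau\ge n(R+R_2)$. The resulting point dominates the triple under $\preceq$. ∎

### B. Proof of Proposition 2

Write $a=a_k$, $b=b_k$, $\alpha=2^{a/2}$ and $\beta=2^{b/2}$. The first part is the probabilistic argument of [15].

Choose $f$ uniformly at random. Fix sets $\mathcal U\subseteq\{0,1\}^a$ and $\mathcal W\subseteq\{0,1\}^b$ of sizes $\alpha$ and $\beta$. Fix also a rule for guessing $f(u,w)$ on $\mathcal U\times\mathcal W$ that depends on $u$ alone or on $w$ alone. The number of correct guesses is binomial with mean $\alpha\beta2^{-\mu}$. It exceeds twice its mean with probability at most $\exp(-\alpha\beta2^{-\mu}/3)$.

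The number of choices of sets and rule is at most
$$2^{a\alpha+b\beta}\big(2^{\mu\alpha}+2^{\mu\beta}\big)\le2^{3d\max\{\alpha,\beta\}}.$$
Since $K+1\le\mu\le\gamma/32$,
$$\log(9d\,2^\mu)\le4+(K+1)\log\gamma+\mu\le\gamma^2/2\le\log\min\{\alpha,\beta\}.$$
Thus $\alpha\beta2^{-\mu}/3\ge3d\max\{\alpha,\beta\}$, and the union bound is below one. Let $f_k$ be a map for which no count exceeds twice its mean.

A distribution whose probabilities are all at most $1/\alpha$ is a mixture of uniform distributions on sets of size $\alpha$. Suppose that $U,W$ are independent, with probabilities at most $1/\alpha$ and $1/\beta$. Then neither variable alone predicts $F$ with probability above $2^{1-\mu}$, and so
$$\min\{H(F|U),H(F|W)\}\ge\mu-1.\tag{15}$$

Now let $U,W$ be any independent variables. Call a value of $U$ *heavy* if its probability exceeds $1/(2\alpha)$, and let $p$ be the probability that $U$ is heavy. There are fewer than $2\alpha$ heavy values, so
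$$H(U)\le1+p(a/2+1)+(1-p)a.$$
As $a\ge4$, this gives $p\le4(a-H(U)+1)/a$. Define $p'$ in the same way for $W$, so that $p'\le4(b-H(W)+1)/b$.

If $p,p'\le1/2$, then (15) applies conditionally on neither variable being heavy. Conditioning reduces entropy, so
$$\min\{H(F|U),H(F|W)\}\ge(1-p)(1-p')(\mu-1)\ge\mu-1-2\mu(p+p').$$
If $p$ or $p'$ exceeds $1/2$, the last expression is negative and is still a lower bound. Substituting the bounds on $p$ and $p'$ finishes the proof. ∎

### C. Proof of Proposition 3

Define a transcript $\Theta=(\Theta_1,\dots,\Theta_4)$, with all maps applied position by position:
$$\Theta_1=(\bar u_{k'}^n)_{k'>k},\qquad\Theta_2=(\bar w_{k'}^n)_{k'<k},$$
$$\Theta_3=\sum_{k'<k}f_{k'}(\bar u_{k'}^n,\bar w_{k'}^n),\qquad\Theta_4=\sum_{k'>k}f_{k'}(\bar u_{k'}^n,\bar w_{k'}^n).$$
Here $\Theta_1$ is a function of $M_1$, and $\Theta_2$ is a function of $M_2$. Also, $\Theta_3$ is a function of $(M_1,\Theta_2)$, and $\Theta_4$ is a function of $(M_2,\Theta_1)$. Each event $\{\Theta=\theta\}$ is therefore a product set in $(M_1,M_2)$. Hence $M_1$ and $M_2$ are independent given $\Theta$.

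The transcript reveals little about sender 1, compared with $na_k$:
$$I(M_1;\Theta)\le H(\Theta|M_2)\le H(\Theta_1,\Theta_3)\le n\Big(\sum_{k'>k}a_{k'}+\mu\Big)\le n\Big(\frac{2a_k}\gamma-1\Big).$$
The last step uses $\mu+1\le\gamma$ and $\gamma+\gamma^2+\dots+\gamma^{K+1-k}\le2a_k/\gamma$. In the same way, $I(M_2;\Theta)\le n(2b_k/\gamma-1)$.

Write $U_i=\bar u_{k,i}$, $W_i=\bar w_{k,i}$ and $F_i=f_k(U_i,W_i)$. The hypotheses imply $H(U^n)\ge na_k-D_1$ and $H(W^n)\ge nb_k-D_2$. Consequently,
$$
\begin{aligned}
na_k-H(U^n|\Theta)+n&\le D_1+2na_k/\gamma,\\
nb_k-H(W^n|\Theta)+n&\le D_2+2nb_k/\gamma.
\end{aligned}\tag{16}
$$

Since $\kappa^n=F^n+\Theta_3+\Theta_4$,
$$
\begin{aligned}
H(\kappa^n|M_1)&\ge H(F^n|M_1,\Theta)\\
&\overset{(a)}\ge\sum_{i=1}^nH(F_i|U_i,\Theta,W^{i-1})\\
&\overset{(b)}\ge n(\mu-1)-\frac{8\mu}{a_k}\big(na_k-H(U^n|\Theta)+n\big)-\frac{8\mu}{b_k}\big(nb_k-H(W^n|\Theta)+n\big)\\
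&\overset{(c)}\ge n(\mu-2)-\tfrac12(D_1+D_2).
\end{aligned}
$$
For (a), note that $(M_1,W^{i-1})$ determines $F^{i-1}$, and that $W_i$ is independent of $M_1$ given $(\Theta,W^{i-1})$. For (b), apply Proposition 2 conditionally on $(\Theta,W^{i-1})$, and use
$$\sum_iH(U_i|\Theta,W^{i-1})=\sum_iH(U_i|\Theta)\ge H(U^n|\Theta),\qquad\sum_iH(W_i|\Theta,W^{i-1})=H(W^n|\Theta).$$
Step (c) follows from (16), $32\mu/\gamma\le1$ and $8\mu/\min\{a_k,b_k\}\le1/2$.

The bound on $H(\kappa^n|M_2)$ follows by interchanging $U$ and $W$. ∎
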